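# Two Lyapunov Exponents Determine When a Deep Transformer Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cowsik, Nebabu, Qi and Ganguli found experimentally that the final test loss of a deep transformer is predicted by two numbers computed at initialization: an angle exponent $\lambda_a$ and a gradient exponent $\lambda_g$. We prove a law of this kind for wide, many-headed softmax transformers of depth $L$, trained on simplex inputs in the kernel regime. On high-dimensional data, a target shared by the whole sequence takes $e^{\Theta(L|\lambda_g|)}$ gradient evaluations to learn. A target that distinguishes between tokens takes $e^{\Theta(L\max(|\lambda_a|,|\lambda_g|))}$. Both statements are two-sided and hold up to factors polynomial in $L$. Near the edge of chaos we compute the exact rates, which depend only on the two exponents and the number of tokens. These rates show that when $\lambda_g>0$, tuning $\lambda_a$ to zero is never optimal, and that for long sequences the best choice is $\lambda_a=\lambda_g/2$. Finally, on a finite vocabulary we find a critical window in which the entire learning curve has a nondegenerate infinite-depth limit that depends on the initialization only through the two exponents.

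## 1. Introduction and Related Work

Whether a deep transformer learns depends strongly on how it is initialized. Signal propagation theory tries to predict this from the untrained network. Cowsik et al. (2024) attached two Lyapunov exponents to the state in which all tokens coincide. The exponent $\lambda_a$ measures the growth of angles between tokens, and $\lambda_g$ measures the growth of gradients. They then observed that a weighted maximum of $|\lambda_a|$ and $|\lambda_g|$ fits the test loss after training, and proposed $\lambda_a=\lambda_g=0$ as a necessary and sufficient condition for trainability.

Their theory does not explain this observation. The exponents describe one sequence, near a fixed point that may be unstable. Test loss depends on how training on one sequence changes the prediction on a different one.

Here we close this gap in the kernel regime. We determine the learning curve up to polynomial factors in training time (Thm. 4.1). We deduce the proposed criterion, together with a correction: for sequence-level targets only $\lambda_g$ needs to vanish (Thm. 4.2). We then show in two settings that the other hyperparameters drop out (Thms. 4.3 and 4.4).

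The closest earlier work concerns networks without attention. Building on Poole et al. (2016) and Schoenholz et al. (2017), Xiao et al. (2020) computed the large-depth neural tangent kernel (NTK; Jacot et al., 2018) on a fixed dataset. They extracted necessary conditions for training and generalization, and listed attention as an open direction. Our learning times are analogues of their depth scales. Jacot et al. (2019) and Hayou et al. (2019) showed that such kernels degenerate with depth. In a transformer, the mean token and the differences between tokens propagate at different rates and are coupled nonlinearly. This produces the separate learning stages and the interior optimum that we find.

For transformers, Hron et al. (2020) derived the many-head kernel. Giorlandino and Goldt (2025) and Alekseev (2026) refined the propagation theory, and Koubbi et al. (2026) and Agazzi et al. (2026) obtained stochastic depth limits. In such a limit, Scardala et al. (2026) identified $\lambda_a$ and $\lambda_g$ with transverse and longitudinal growth rates, proved a local clustering threshold, and related the longitudinal rate to training experimentally. These analyses concern initialization and do not bound the test loss.

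Our proofs use the power series structure of neural kernels (Daniely et al., 2016), whose link with branching processes is developed by Liang and Tran-Bach (2022). They also use an averaging argument in the style of Schoenberg (1942) and a standard SGD inequality (Cesa-Bianchi et al., 1996). The main new estimate, Lemma B.3, bounds the total effect of all nonlinearities on a pair of sequences independently of depth.

Sec. 2 defines the model. Sec. 3 follows two sequences through it. Sec. 4 derives the consequences for test loss. The longer calculations are in the appendices.

## 2. Setup

An input is a matrix $Z=(z_1,\dots,z_n)$ with $n\ge2$ columns. All parameters start as independent standard Gaussians, and all are trained. The tokens
$$X_i=\sqrt{c_0}\,b^{\rm in}+\sqrt{1-c_0}\,W^{\rm in}z_i\in\mathbb R^d$$
pass through $L$ blocks, each consisting of two sublayers:
$$X\mapsto\tilde\alpha_AX+\alpha_A\,\mathrm{ATT}(\mathrm{Norm}\,X),\qquad X\mapsto\tilde\alpha_MX+\alpha_M\,\mathrm{MLP}(\mathrm{Norm}\,X).$$
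Here $\tilde\alpha^2=1-\alpha^2$, Norm rescales each token to length $\sqrt d$, and
$$\mathrm{ATT}(X)_i=\frac1{\sqrt{Hd}}\sum_{h=1}^HW_h^V\sum_kA^h_{ik}X_k,\qquad A^h_{i\cdot}=\operatorname{softmax}_k\frac{\sigma_A(W^Q_hX_i)\cdot(W^K_hX_k)}{d^{3/2}}.$$
The MLP consists of three affine maps $x\mapsto\sigma_wWx/\sqrt d+\sigma_bb$ separated by an activation $\phi$. The output at token $i$ is $W^{\rm out}\cdot\mathrm{Norm}(X_i)/\sqrt d+b^{\rm out}$.

The block of Cowsik et al. has $H=1$, $\phi=\tanh$ and $\sigma_b=0$, and their theory averages over the attention weights at every layer. We take $d,H\to\infty$, which makes that averaging exact. We do not approximate the softmax.

**Assumption 2.1.** Fix $B\ge2$ and a smooth non-affine $\phi$ whose derivatives grow at most polynomially. The hyperparameters may depend on $L\ge2$, subject to
$$\sigma_w\in[\tfrac1B,B],\quad\sigma_b,\sigma_A\in[0,B],\quad c_0\in[\tfrac1B,1-\tfrac1B],\quad\alpha_A^2,\alpha_M^2\in[L^{-B},1-\tfrac1B].$$

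**Assumption 2.2.** The columns of each input are orthonormal.

The embedded tokens then form a regular simplex, as in Cowsik et al. Any sequence of unit vectors $\omega_1,\dots,\omega_n$ can be encoded this way by setting $z_i=e_i\otimes\omega_i$.

These two assumptions are in force throughout. We write $K$ for a large constant that depends only on $(\phi,B,n)$ and may change from line to line. The constants in $O(\cdot)$ and $\asymp$ have the same dependence unless stated otherwise.

We train with squared loss on labels $Y\in\mathbb R^n$ in the lazy regime (Chizat et al., 2019). That is, we subtract the initial output, multiply the result by a factor tending to infinity, and divide the learning rate by the square of that factor. Let $\Theta(Z,Z')\in\mathbb R^{n\times n}$ be the limiting NTK. Training then takes the form
$$h_{s+1}=h_s-\eta_s\sum_{(Z,Y)\in\mathcal B_s}\Theta(\cdot,Z)\,(h_s(Z)-Y),\qquad h_0=0.\tag{1}$$
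The *cost* of a run is $T=\sum_s|\mathcal B_s|$. Batches are arbitrary and examples may be reused. A run is *stable* if $\eta_s\|\Theta_{\mathcal B_s}\|\le2-1/L$ at every step, where $\Theta_{\mathcal B}$ is the kernel matrix of the batch. Above the threshold $2$, a step can increase the loss on its own batch.

The last assumption is used only in Props. 3.2 and 3.3, Thm. 4.1, and their consequences.

**Assumption 2.3.** Labels are bounded, and $h^\star(Z)=\mathbb E[Y\mid Z]$ is the restriction of a permutation equivariant function. Independent inputs satisfy $\mathbb E(1-\|Z^\top Z'\|)^{-K_0}<\infty$, where $K_0=K_0(\phi,B,n)$ is fixed in App. B.

For $z_i=e_i\otimes\omega_i$, equivariance is no restriction. The moment condition then holds if each $\omega_i$ has a bounded density on a sphere of dimension greater than $2K_0$.

The excess test loss is $\mathcal E(h)=\|h-h^\star\|^2$, with the norm of $L^2$ over the input distribution. Let $\bar h$ be the average of $h$ over tokens. We decompose $h$ orthogonally into a constant, a *sequence-level* part and a *token-level* part:
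$$\Pi_0h=(\mathbb E\bar h)\mathbf 1,\qquad\Pi_1h=(\bar h-\mathbb E\bar h)\mathbf 1,\qquad\Pi_2h=h-\bar h\mathbf 1.$$

## 3. Theory of signal propagation between sequences

### 3.1 Evolution Under Attention and MLP

For normalized inputs with correlation $c$, write $vf(c)$ for the output covariance of the MLP, with $f(1)=1$. Write $v\gamma(c)$ for the NTK of its own parameters. By Hermite expansion, $f(c)=\sum_kf_kc^k$ and $\gamma$ are power series with nonnegative coefficients, and $f$ is not affine. Compactness of the hyperparameter range gives
$$v\asymp1,\qquad\gamma(1)\asymp1,\qquad f'''(1),\,\gamma'(1)\le K,\qquad\textstyle\sum_{k\ge2}f_k\ge1/K.$$
We put $\chi=f'(1)$.

Fix two inputs and let $S=Z^\top Z'$. Let $q$ be the limit of $|X_i|^2/d$, and let $C_{ij}$ be the limit of $X_i\cdot X_j'/(qd)$. Let $\dot C$ be the corresponding matrix for the derivatives of the tokens along an independent standard Gaussian direction in parameter space, again divided by $qd$. A superscript $+$ denotes the next sublayer.

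**Proposition 3.1.** *As $d,H\to\infty$, the NTK converges in probability to $\Theta(S)=\mathbf 1\mathbf 1^\top+C+\dot C$, evaluated after $2L$ steps of the following recursion. Initially $q=1$ and $C=\dot C=c_0\mathbf 1\mathbf 1^\top+(1-c_0)S$.*

*An attention sublayer gives $C^+=aC+b\mathcal A$ and $\dot C^+=a\dot C+b\dot{\mathcal A}$, where*
$$\mathcal A_{ij}=\mathbb E[A_i^\top CA_j'],\qquad\dot{\mathcal A}_{ij}=\mathbb E[A_i^\top(C+\dot C)A_j']+\mathbb E[\dot A_i^\top C\dot A_j'].\tag{2}$$
*Here $A_i=\operatorname{softmax}(g_i)$, and $\dot A_i$ is its derivative along $\dot g_i$. The fields $g,\dot g$ are independent, centered and Gaussian. For every pair of inputs, equal or not,*
$$\mathrm{Cov}(g_i,g_j')=\sigma_A^2C_{ij}C,\qquad\mathrm{Cov}(\dot g_i,\dot g_j')=\sigma_A^2\big[(2C_{ij}+\dot C_{ij})C+C_{ij}\dot C\big].$$
*With $D=\mathcal A_{ii}(Z,Z)$, the coefficients are $q^+=\tilde\alpha_A^2q+\alpha_A^2D$, $a=\tilde\alpha_A^2q/q^+$ and $b=\alpha_A^2/q^+$.*

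*An MLP sublayer acts entrywise:*
$$C^+=F(C),\qquad\dot C^+=F'(C)\dot C+\mu\gamma(C),\qquad F(c)=(1-\mu)c+\mu f(c),\tag{3}$$
*with $q^+=\tilde\alpha_M^2q+\alpha_M^2v$ and $\mu=\alpha_M^2v/q^+$.*

*For fixed depth, batches and learning rates, the predictions of the lazily trained network converge in probability to those of (1).*

These formulas are essentially those of Hron et al. (2020). App. A gives a short proof for our architecture.

### 3.2 Symmetric Orbits of the Update Map

Suppose $S=\rho I$ with $0\le\rho\le1$. Then $C$ has a constant diagonal $x$ and a constant off-diagonal $y$. Put $\xi=x-y$, and define $\dot x,\dot y,\dot\xi$ from $\dot C$ in the same way. Two values of $\rho$ are special:

- At $\rho=1$ we compare a sequence with itself. Here $x=1$, and we write $y=p$ and $u=1-p$.
- At $\rho=0$ we compare unrelated sequences. Here $x=y$, and we write $c$ for this value and $U=1-c$.

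Let $\psi(\varrho)$ be the expected dot product of the softmaxes of two $\mathcal N(0,\sigma_A^2uI_n)$ vectors with correlation $\varrho$. By Hermite expansion, $\psi$ is increasing and convex on $[0,1]$, with $\psi(0)=1/n$ and $\psi(1)\le1$. Gaussian integration by parts gives $\psi'=\sigma_A^2u\,\mathbb E\operatorname{tr}(JJ')\le Ku$, where $J,J'$ are the two softmax Jacobians.

Softmax ignores a common shift of its logits. The centered logits in (2) have correlation $C_{ij}r$, where $r=\xi/u$. Therefore
$$\begin{aligned}\mathcal A_{ij}&=y+\xi\psi(C_{ij}r),\\ \dot{\mathcal A}_{ij}&=\mathcal A_{ij}+\dot y+\dot\xi\psi(C_{ij}r)+r\psi'(C_{ij}r)\big[(2C_{ij}+\dot C_{ij})\xi+C_{ij}\dot\xi\big].\end{aligned}\tag{4}$$
By induction, $u,c>0$ and $y-c,\ \xi,\ \dot y,\ \dot\xi\ge0$. Write $\langle\cdot\rangle$ for the average of the entries of a matrix. Since $r\psi'\le K\xi$,
$$0\le\mathcal A_{ij}-\langle C\rangle\le K\xi^2,\qquad0\le\dot{\mathcal A}_{ij}-\langle C\rangle-\langle\dot C\rangle\le K\xi(1+\dot x).\tag{5}$$
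Also $D=p+u\psi(1)\in[1/n,1]$. Hence $q\asymp1$ and
$$a,\ 1-\mu\ge1/K,\qquad b\asymp\alpha_A^2,\qquad\mu\asymp\alpha_M^2,\qquad a+bD=1,\qquad1\le a+b\le1+bu.\tag{6}$$

### 3.3 The Collapsed Fixed Point

When all tokens coincide, $D=1$, and the block map for $q$ has a fixed point $q_*$. We mark the coefficients there with a star. By (3) and (5), a block multiplies the token-independent mode of $\dot C$ by $F_*'(1)$ and the zero-sum modes by $a_*F_*'(1)$. The two exponents are therefore
$$\lambda_g=\log\big(1+\mu_*(\chi-1)\big),\qquad\lambda_a=\lambda_g+\log a_*.$$
These are the exact values of the growth rates considered by Cowsik et al. Their printed closed form for $\lambda_g$ differs somewhat, for instance by using $q_*$ before both sublayers. We write
$$w=\lambda_g-\lambda_a\asymp\alpha_A^2,\qquad\lambda=\max(|\lambda_a|,|\lambda_g|)\asymp|\lambda_g|+w.$$

### 3.4 Propagation of learnable signal

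Generalization is controlled by linearizing around the orbit $\rho=0$. Start from $M=N=1$. At an attention sublayer, multiply $M$ by $a+b$ and $N$ by $a$. At an MLP sublayer, multiply both by $F'(c)$. Let $M_t,N_t$ be the values after $t$ sublayers.

The largest stable learning rate is instead set by the orbit $\rho=1$, through $\kappa=\Theta(I)_{11}$. We define three times:
$$T_0=\kappa,\qquad T_1=\kappa/M_{2L},\qquad T_2=\kappa/N_{2L}.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$. The next two results, proved in App. B, show that representing a component of type $k$ takes squared norm about $T_k/\kappa$. The constant $K'$ may depend on the data distribution and on $\varepsilon$. It is uniform over depths and admissible hyperparameters.

**Proposition 3.2.** *Every $h\in\mathcal H$ satisfies $\|\Pi_kh\|^2\le L^{K'}(\kappa/T_k)\|h\|_{\mathcal H}^2$ for $k=0,1,2$.*

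**Proposition 3.3.** *For every $\varepsilon>0$ there are functions $h^{(k)}$ with $\|h^{(k)}-\Pi_kh^\star\|\le\varepsilon$ and $\|h^{(k)}\|_{\mathcal H}^2\le L^{K'}T_k/\kappa$ for all $L\ge K'$.*

## 4. Two exponents predict the test loss

### 4.1 The learning curve is a staircase

**Theorem 4.1.** *For every $\varepsilon>0$ there is $K'$ such that the following hold for all $L\ge K'$, all admissible hyperparameters and all $T\ge1$.*

*(i) In every stable run of cost $T$, every iterate and every average of iterates satisfies*
$$\mathcal E(h)\ge\sum_{k:\ T\le L^{-K'}T_k}\|\Pi_kh^\star\|^2-\varepsilon.$$

*(ii) The average of $T$ iterates of SGD on fresh examples, with $\eta=1/(n\kappa L)$, satisfies*
$$\mathbb E\,\mathcal E(h)\le\sum_{k:\ T\le L^{K'}T_k}\|\Pi_kh^\star\|^2+\varepsilon.$$

*Proof.* (i) Let $\mathbf r$ and $\mathbf Y$ be the residuals and labels on a batch. Then
$$\|h_{s+1}\|_{\mathcal H}^2-\|h_s\|_{\mathcal H}^2=-2\eta\,\mathbf r\cdot(\mathbf r+\mathbf Y)+\eta^2\mathbf r^\top\Theta_{\mathcal B}\mathbf r\le-\eta\big(|\mathbf r|^2/L+2\mathbf r\cdot\mathbf Y\big)\le\eta L|\mathbf Y|^2.$$
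Stability forces $\eta\le2/\kappa$, so $\|h\|_{\mathcal H}^2\le2LT\sup|Y|^2/\kappa$. By Prop. 3.2, $\|\Pi_kh\|^2$ is at most a fixed power of $L$ times $T/T_k$. For large $K'$, this is negligible for every $k$ in the sum. Orthogonality of the $\Pi_k$ gives (i).

(ii) Let $h^\circ$ be the sum of the $h^{(k)}$ over those $k$ with $T>L^{K'}T_k$, using a sufficiently fine accuracy in Prop. 3.3. Let $\mathbf r^\circ$ be its residual. Since $\eta\|\Theta(I)\|\le1/L$,
$$\|h_{s+1}-h^\circ\|_{\mathcal H}^2-\|h_s-h^\circ\|_{\mathcal H}^2\le-\eta\big[(1-1/L)|\mathbf r_s|^2-|\mathbf r_s^\circ|^2\big].$$
Summing over steps gives
$$(1-1/L)\,\frac1T\sum_{s<T}\mathbb E|\mathbf r_s|^2\le\mathbb E|\mathbf r^\circ|^2+\frac{n\kappa L\|h^\circ\|_{\mathcal H}^2}{T}.$$
The last term is negligible for large $K'$. Subtract the variance of the label noise and use convexity of $\mathcal E$. ∎

### 4.2 A necessary and sufficient condition

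**Theorem 4.2.** *For all admissible hyperparameters,*
$$\begin{aligned}L|\lambda_g|/K-K&\le\log T_1\le K(L|\lambda_g|+\log L),\\ L\lambda/K-K&\le\log T_2\le K(L\lambda+\log L).\end{aligned}$$
*Moreover $T_0\le KT_1$, and $\log(T_2/T_1)\asymp L(\lambda_g-\lambda_a)$.*

The proof is in App. C.1. Call a target *efficiently learnable* by a family of depth-$L$ transformers if, for each $\varepsilon>0$, stable runs of cost polynomial in $L$ reach expected excess loss $\varepsilon$ for all large $L$. Thms. 4.1 and 4.2 give the following criterion:

- A target with $\Pi_2h^\star\ne0$ is efficiently learnable **if and only if both exponents are $O(\log L/L)$**.
- A nonconstant target with $\Pi_2h^\star=0$ is efficiently learnable if and only if $\lambda_g=O(\log L/L)$.

In particular, exponentially fast token collapse does not by itself prevent learning a sequence label. The training sweep of Cowsik et al. does not separate these two criteria. For bias-free $\tanh$ we have $f(0)=0$, so $\chi-1\ge\sum_{k\ge2}f_k\ge1/K$. With $\alpha_A=\alpha_M$, this gives $\lambda_g\asymp\lambda$.

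### 4.3 Universal rates near the edge of chaos

For $\lambda_a\le0$, set $\Gamma=\max(\lambda_g,0)$ and $\Delta=|\lambda_g|$. For $\lambda_a>0$, recall that $w=\lambda_g-\lambda_a$ and set
$$\Gamma=\tfrac12\Big(w+\sqrt{(w-2\lambda_a)^2+8\lambda_aw/n}\Big),\qquad\Delta=\sqrt{(w-\lambda_a)^2+4\lambda_aw/n}.$$
The proof identifies $\Gamma$ as the growth rate of $\kappa$, and $\Delta$ as the rate at which the relation between two sequences is forgotten. Define
$$\Phi_0=\Gamma,\qquad\Phi_1=\Gamma+\Delta,\qquad\Phi_2=\Gamma+\Delta+w.$$

**Theorem 4.3.** *For every $\delta>0$ there are $\epsilon>0$ and $K_\delta$ such that $\lambda\le\epsilon\alpha_M^2$ implies*
$$|\log T_k-L\,\Phi_k(\lambda_a,\lambda_g)|\le\delta L\lambda+K_\delta\log L,\qquad k=0,1,2.$$

The proof is in App. C.2. The hypothesis requires $\chi$ to be close to $1$. For $\tanh$ this needs a bias. It can be arranged when $B$ is large, since $\chi>1$ at $\sigma_b=0$ and $\chi\to0$ as $\sigma_b\to\infty$.

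Suppose that $\lambda/\alpha_M^2\to0$ and $L\lambda/\log L\to\infty$. Take a budget $T=e^{sL}$, with each $|s-\Phi_k|/\lambda$ bounded away from zero. By Thms. 4.1 and 4.3, the best expected excess test loss of stable training is
$$\sum_{k:\ \Phi_k(\lambda_a,\lambda_g)>s}\|\Pi_kh^\star\|^2+o(1),$$
and SGD attains it. The activation, weight variances, softmax temperature and residual strengths enter only through the two exponents.

The rates also say how to initialize when $\lambda_g>0$ is given. At $\lambda_a=0$ we have $(\Phi_1,\Phi_2)=(2\lambda_g,3\lambda_g)$. For $0<\lambda_a<\lambda_g$, both $\Gamma$ and $\Delta$ are smaller than $\lambda_g$. Both rates are therefore strictly better inside the chaotic phase than on its edge. In this range the formulas converge as $n\to\infty$ to
$$\Phi_1=\max(3\lambda_a-\lambda_g,\ \lambda_g-\lambda_a,\ 2\lambda_g-4\lambda_a),\qquad\Phi_2=\max(2\lambda_a,\ 2\lambda_g-2\lambda_a,\ 3\lambda_g-5\lambda_a).$$
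Both are minimized at $\lambda_a=\lambda_g/2$, where $(\Phi_1,\Phi_2)=(\lambda_g/2,\lambda_g)$. For sequence labels, the same budget then trains a network four times as deep as it does at $\lambda_a=0$ or with negligible attention.

### 4.4 An exact law on finite vocabularies

The results so far are accurate on a logarithmic scale of training time. When sequences share words, there is also an exact law for a fixed dataset and a fixed number of steps.

Let $z_i=e_i\otimes\omega_i$, where the words $\omega_i$ come from a fixed finite set of distinct unit vectors. For $g\in\mathbb R$, put $s_g(\tau)=\int_0^\tau e^{g\tau'}d\tau'$. For $\upsilon\in[0,\infty]$, put
$$\mathcal K_g(\upsilon)=\int_0^1e^{-g\tau}\Big(\frac{1+\upsilon s_g(\tau)}{1+\upsilon s_g(1)}\Big)^2d\tau\ \Big/\int_0^1e^{-g\tau}d\tau,$$
with $\upsilon=\infty$ understood as a limit.

**Theorem 4.4.** *Let $L\to\infty$ with $\alpha_M^2\ge1/B$ and*
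$$L\lambda_g\to g\in\mathbb R,\qquad(\lambda_g-\lambda_a)L\log L\to\nu\in[0,\infty).$$
*For two sequences that differ at $k$ positions,*
$$\frac{\Theta_{ij}(Z,Z')}{\kappa}\to\begin{cases}\mathcal K_g(\nu k/n^2)&\text{if }i=j\text{ and }\omega_i=\omega_i',\\ \mathcal K_g(\infty)&\text{otherwise.}\end{cases}$$
*Fix any finite list of batches and any values of $\kappa\eta_s$. Then all predictions, and hence the final test loss, converge to limits that depend on the hyperparameters, activation and word vectors only through $(g,\nu)$.*

The proof is in App. D. The function $\mathcal K_g$ is strictly decreasing. For $\nu>0$, the infinitely deep network therefore gives more weight to training sequences whose context resembles that of the test sequence. By contrast, the limit for a critical MLP only records whether two inputs are equal (Xiao et al., 2020; Hayou et al., 2019).

**Conclusion:** In the kernel regime, the two exponents decide which parts of a target a deep transformer can learn efficiently. Near the edge of chaos they also fix the exponential learning times, and in the window of Thm. 4.4 they fix the test loss itself. Our theorems do not cover feature learning, adaptive optimizers, finitely many heads or causal masks. The experiments of Cowsik et al. used Adam at small width, so they suggest that the law extends beyond what is proved here.

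## A. The Limiting Kernel

We prove Prop. 3.1. Fix finitely many inputs, and differentiate the network along two independent standard Gaussian directions in parameter space. We claim that at every sublayer the Gram matrix of $(X,\dot X^1,\dot X^2)$, divided by $d$, converges in probability to $q\operatorname{diag}(C,\dot C,\dot C)$. At the embedding this is the law of large numbers. We check each later operation.

*Normalization* divides by $\sqrt q$ and removes the radial part of $\dot X$. That part is negligible because $X\cdot\dot X/d\to0$.

*An affine map* produces coordinates that are i.i.d. centered Gaussian vectors, conditionally on its input. Their covariance is the input Gram matrix times $\sigma_w^2$, plus the bias term. Each tangent block also gains a copy of the output covariance, from differentiating the new parameters. The activation sends $(z,\dot z)$ to $(\phi(z),\phi'(z)\dot z)$. The conditional law of large numbers and Gaussian integration by parts give the branch covariances $vf(C)$ and $v(f'(C)\dot C+\gamma(C))$. Mixed blocks vanish because the limiting tangents are independent and centered.

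*In one attention head*, the logits and their derivatives are normalized sums of $d$ conditionally i.i.d. centered products of Gaussians. They have uniformly bounded moments whenever the incoming Gram matrix is bounded. By the central limit theorem they converge to independent fields $g,\dot g^1,\dot g^2$ with the stated covariances. Given all the logits and their derivatives, the value matrices produce Gaussian coordinates whose covariance is an average over $H$ independent heads. By Chebyshev's inequality this average converges to $\operatorname{diag}(\mathcal A,\dot{\mathcal A},\dot{\mathcal A})$.

*Residual cross terms* vanish because each branch has conditionally independent centered coordinates. The limiting norm $q$ is common to all tokens, by Assumption 2.2 and symmetry. This proves the claim.

The two derivatives of the output thus converge jointly in law to independent $\mathcal N(0,\Theta)$ vectors. Given the initial parameters, they are independent $\mathcal N(0,\hat\Theta)$ vectors, where $\hat\Theta$ is the finite-width NTK. Their characteristic functions show that, for each vector $t$, the first two moments of $e^{-t^\top\hat\Theta t/2}$ converge to those of the constant $e^{-t^\top\Theta t/2}$. Hence $\hat\Theta\to\Theta$ in probability.

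The network is almost surely $C^1$ near initialization. The lazy limit of a fixed run is therefore (1) with $\hat\Theta$ in place of $\Theta$. Its predictions are polynomials in finitely many kernel entries, so they converge as well. ∎

## B. Bounds on the Kernel

### B.1 Upper bounds

**Lemma B.1.** *If $\|S\|=\rho\le1$, then*
$$\begin{pmatrix}\Theta(\rho I)-\Theta(0)&\Theta(S)-\Theta(0)\\(\Theta(S)-\Theta(0))^\top&\Theta(\rho I)-\Theta(0)\end{pmatrix}\succeq0.$$

*Proof.* Assume $\rho>0$. The kernel $\Theta$ is positive semidefinite in every input dimension. Choose orthonormal frames $Z_1,Z_2$ with $Z_1^\top Z_2=S/\rho$. For $j\le J$, choose frames $O_{0j},O_{1j},O_{2j}$ orthogonal to these and to one another. For $l=1,2$, consider the signed measure
$$\frac1J\sum_j\big(\delta_{\sqrt\rho Z_l+\sqrt{1-\rho}\,O_{lj}}-\delta_{O_{0j}}\big).$$
As $J\to\infty$, the Gram matrix of these two measures under $\Theta$ tends to the displayed matrix. ∎

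It therefore suffices to study the orbits of Sec. 3.2. Put $m=M^+/M$ and $m'=N^+/N$, so that $m\ge m'\ge1/K$. Put $\zeta=\langle C\rangle-c$. Then $\xi\le x-c\le n\zeta$. By (5) and the convexity of $F$, every sublayer satisfies $\zeta^+\ge m\zeta$.

**Lemma B.2.** *We have $M_t\le K$ and $M_t/M_s\le KL$ for $s\le t\le2L$.*

*Proof.* Take $\rho=1$, so that $U/n\le\zeta\le U$. Then $M_t/M_s\le\zeta_t/\zeta_s$. Setting $s=0$ proves the first bound.

If $\chi\le1$, convexity gives $f(c)\ge c$. Thus $U$ is nonincreasing and $\zeta_t/\zeta_s\le n$.

If $\chi>1$, then $m\ge1$ at attention sublayers and $m\ge\max(1/K,1-K\zeta)$ at MLP sublayers. Hence $1/\zeta^+\le1/\zeta+K$, and so $\zeta_s\ge1/(KL)$. ∎

**Lemma B.3.** *For $\rho<1$, let $e_t=b\xi$ at attention sublayers and $e_t=F'(x)-F'(c)$ at MLP sublayers. Then, at every depth,*
$$\sum_te_t\le K\log\frac2{1-\rho}.$$

*Proof.* Recall that $r=\xi/u$. Let $R$ be the least number such that $\xi\le Ru$ and $y-c\le R(p-c)$. Initially $r=R=\rho$. We show by induction that neither increases, which also keeps $y\le p$. We then bound $e_t$ by their decrease.

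At an attention sublayer, (4) gives
$$\xi^+=\xi\big[a+b(\psi(xr)-\psi(yr))\big],\qquad y^+-c^+=(a+b)(y-c)+b\xi\psi(yr).$$
Since $\psi$ is convex and increasing, $\psi(xr)-\psi(yr)\le\psi(1)-\psi(p)$ and $\psi(yr)\le\psi(p)$. Comparison with the same formulas at $\rho=1$ shows that $r$ and $R$ do not increase. Using $a=1-bD$, $D\ge\psi(1)$ and $\psi(p)\ge1/n$, we also obtain
$$\xi^+\le(1-b/n)\,\xi.\tag{7}$$
This holds at $\rho=1$ as well.

For an MLP sublayer, let brackets denote divided differences. Those of $f$ are nonnegative and increasing in each argument on $[0,1]$. We have $r^+=rF[x,y]/F[1,p]$, and
$$F[1,p]-F[x,y]\ge\mu(1-x)f[1,x,y]\ge\mu(1-x)/K,$$
$$1-x=(u-\xi)+(p-y)\ge(1-r)u+(1-R)(p-c).$$
Thus $r^+\le r(1-\mu(1-x)/K)$, which implies
$$1-r^+\ge(1-r)(1+\mu\xi/K).\tag{8}$$

Next, the ratio $f''(p)/f[p,0,0]$ is the mean of $k(k-1)$ under weights proportional to $f_kp^k$, $k\ge2$. It increases with $p$, so it is at most its value at $1$, which is at most $K$. Hence
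$$F[p,c]-F[y,c]=\mu(p-y)f[p,y,c]\ge\mu f''(p)(1-R)(p-c)/K.$$
Also $y^+-c^+\le R(p^+-c^+)F[y,c]/F[p,c]$. Together with the bound on $r^+$, this gives
$$R^+\le R\big(1-\mu f''(p)(1-R)(p-c)/K\big),$$
and therefore
$$1-R^+\ge(1-R)\big(1+\mu f''(p)(y-c)/K\big).\tag{9}$$

Both $1-r$ and $1-R$ start at $1-\rho$ and never exceed $1$. Multiplying (8) and (9) over sublayers shows that
$$\sum\mu\xi+\sum\mu f''(p)(y-c)\le K\log\frac1{1-\rho}.$$
This handles the MLP terms, since $F'(x)-F'(c)\le\mu f''(1)\xi+\mu f''(p)(y-c)$. Finally, an MLP sublayer increases $\xi$ by at most $K\mu\xi$. Summing (7) then gives $\sum b\xi\le n(1+K\sum\mu\xi)$. ∎

**Lemma B.4.** *Let $\|S\|=\rho<1$, $P=I-\mathbf 1\mathbf 1^\top/n$ and $\Lambda=(2L/(1-\rho))^K$. Then $\Theta(0)$ is a multiple of $\mathbf 1\mathbf 1^\top$, and*
$$\|\Theta(0)\|\le\Lambda,\qquad\|\Theta(S)-\Theta(0)\|\le\Lambda M_{2L},\qquad\|P\Theta(S)P\|\le\Lambda N_{2L}.$$

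*Proof.* The exponent in $\Lambda$ may increase finitely many times below. On the orbit $\rho I$, equations (3) and (5), with $\dot x\le n\langle\dot C\rangle$, give
$$\zeta^+\le m(1+Ke)\zeta,\qquad\xi^+\le m'(1+Ke)\xi,\qquad\langle\dot C^+\rangle\le m(1+Ke)\langle\dot C\rangle+K.$$
By Lemmas B.2 and B.3, $\zeta_t\le\Lambda M_t$, $\xi_t\le\Lambda N_t$ and $\dot x_t\le\Lambda$. The case $\rho=0$ bounds $\Theta(0)$.

Let $\dot\zeta$ be $\langle\dot C\rangle$ minus its value at $\rho=0$. The same equations give
$$\dot\zeta^+\le m\dot\zeta+K(1+\dot x)\zeta,\qquad\dot\xi^+\le m'(1+Ke)\dot\xi+K(1+\dot x)\xi.$$
At an MLP sublayer, the second bound uses
$$\dot\xi^+=F'(y)\dot\xi+(F'(x)-F'(y))\dot x+\mu(\gamma(x)-\gamma(y)).$$
Divide the two bounds by $M^+$ and $N^+$ respectively and sum. This yields $\dot\zeta_t\le\Lambda M_t$ and $\dot\xi_t\le\Lambda N_t$.

The matrix $\Theta(\rho I)-\Theta(0)$ has eigenvalue $n(\zeta+\dot\zeta)$ on $\mathbf 1$ and $\xi+\dot\xi$ on its orthogonal complement. Since $N\le M$, Lemma B.1 completes the proof. ∎

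*Proof of Prop. 3.2.* The supremum of $\|\Pi_kh\|^2/\|h\|_{\mathcal H}^2$ is the norm of the integral operator $\Pi_k\Theta\Pi_k$ on $L^2$. For $k=1$ we may replace $\Theta$ by $\Theta-\Theta(0)$, and for $k=2$ by $P\Theta P$. Bound the operator norm by the Hilbert–Schmidt norm and apply Lemma B.4. The resulting expectation is finite under Assumption 2.3 if $K_0$ is twice the exponent in that lemma. ∎

### B.2 Lower bounds

*Proof of Prop. 3.3.* View $G=C-c\mathbf 1\mathbf 1^\top$ as a scalar kernel on pairs $(Z,i)$, and let $\succeq$ be the positive semidefinite order on kernels. Initially $G_{ij}=(1-c_0)z_i\cdot z_j'$. By induction $G\succeq0$, and
$$G^+\succeq aG+b\langle G\rangle\quad\text{(attention)},\qquad G^+\succeq F'(c)G+\tfrac12F''(c)\,G\circ G\quad\text{(MLP)}.\tag{10}$$
The first inequality holds because $\mathbb EA_i=\mathbf 1/n$, so that $\mathbb E[A_i^\top GA_j']-\langle G\rangle$ is a covariance kernel. The second follows by expanding $F(c+G)$ and applying the Schur product theorem.

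Call a function $h(Z,i)$ *reachable* if there are $t$ and $K'$ such that $G_t\succeq L^{-K'}h\otimes h$ for all large $L$ and all admissible hyperparameters. By (10), any fixed later $t$ then works as well.

Linear functions of $z_i$ are reachable, and so are linear combinations of reachable functions. For fixed $t$, both $c_t$ and $f''(c_t)$ are bounded below, and $b,\mu\ge L^{-B}/K$. So (10) shows that products and token averages of reachable functions are reachable.

Together with the constants, these functions form an algebra. It separates the points of the compact space of pairs $(z_i,\{z_1,\dots,z_n\})$. By Stone–Weierstrass it is dense among equivariant functions in $L^2$. Choose $h^{(2)}$ in this algebra. Choose $h^{(1)}$ in it as well, and make it token-independent by averaging. Take $h^{(0)}=\Pi_0h^\star$.

For reachable $h$, iterating (10) from $t$ to $2L$ gives
$$\Theta\succeq G_{2L}\succeq(N_{2L}/N_t)\,L^{-K'}h\otimes h.$$
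If $h$ is token-independent, then $\langle h\otimes h\rangle=h\otimes h$, and the same bound holds with $M$ in place of $N$.

A bound $\Theta\succeq\delta\,h\otimes h$ means that $\|h\|_{\mathcal H}^2\le1/\delta$. Constants have bounded norm because $\Theta\succeq\mathbf 1\mathbf 1^\top$. Since $N_t\le M_t\le K$ for every $t$, the stated bounds follow. ∎

## C. Computing the Learning Times

### C.1 All hyperparameters

We prove Thm. 4.2. By (6), at each MLP sublayer $\log F'(1)$ has the sign of $\lambda_g$ and a comparable magnitude. Moreover,
$$U^+=U\big(F'(1)-\mu Uf[1,1,c]\big),\qquad\text{so}\qquad\frac1{U^+}\ge\frac{1-K|\lambda_g|}U+\frac{\alpha_M^2}K.$$
Attention does not increase $U$. Iterating gives
$$\alpha_M^2U_t\le K\Big(|\lambda_g|+\frac1{t+1}\Big).\tag{11}$$
When $K|\lambda_g|\ge1/2$, no iteration is needed, since (11) is then trivial.

Let $Q=\prod F'(1)$ and $Q_c=\prod F'(c)$, with products over the MLP sublayers. By (11),
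$$0\le\log(Q/Q_c)\le K(L|\lambda_g|+\log L).$$
An MLP sublayer multiplies $u$ by at most $F'(1)$. Summing (7) at $\rho=1$ therefore gives $\sum bu\le K(1+L(\lambda_g)_+)$. By (6),
$$Q_c\le M_{2L}\le Q_c\,e^{K(1+L(\lambda_g)_+)}.$$

At $\rho=1$, attention gives $\langle\dot C^+\rangle\le(1+Kbu)\langle\dot C\rangle+K$, and the MLP gives $\langle\dot C^+\rangle\le F'(1)\langle\dot C\rangle+K$. Hence
$$0\le\log\kappa\le K(L(\lambda_g)_++\log L).$$
Together these estimates prove the upper bound on $T_1$.

For the lower bound, first let $\lambda_g\le0$. Then $T_1\ge1/M_{2L}\ge1/(KQ)$, as required.

Now let $\lambda_g>0$. Attention multiplies $\langle\dot C\rangle$ by at least $a+b$. At an MLP sublayer, $\dot x\ge\langle\dot C\rangle$ and $p\ge c$ give
$$\frac{\langle\dot C^+\rangle}{\langle\dot C\rangle}\ge\Big(1-\frac1n\Big)F'(c)+\frac1nF'(1)\ge F'(c)\Big(\frac{F'(1)}{F'(c)}\Big)^{1/n}.$$
So $\kappa\ge M_{2L}(Q/Q_c)^{1/n}/K$. Since $Q_c\le M_{2L}\le K$, we obtain $T_1\ge Q^{1/n}/K$.

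Finally, $\log(T_2/T_1)=\sum\log(1+b/a)\asymp Lw$, which gives the bounds on $T_2$. Lemma B.2 gives $T_0\le KT_1$. ∎

### C.2 Near the edge of chaos

We prove Thm. 4.3 with $O(\delta)$ in place of $\delta$, which is equivalent. From here on, $t$ counts blocks and $+$ denotes one block. We work at $\rho=1$ and take $\epsilon$ much smaller than $\delta$. Put
$$\theta=1-1/n,\qquad\beta=\tfrac12\mu_*f''(1)\asymp\alpha_M^2,$$
and note that $U=\zeta+\theta u$. We may assume that $L\lambda\ge K_\delta\log L$, since otherwise App. C.1 already gives the result.

**Expansion.** The norm recursion is
$$q^+-q_*=\tilde\alpha_M^2\tilde\alpha_A^2(q-q_*)-\tilde\alpha_M^2\alpha_A^2(1-D),$$
so
$$|q_t-q_*|\le Ke^{-\alpha_M^2t}+\alpha_A^2/\alpha_M^2.\tag{12}$$
For $t\ge1/\lambda$ this is $O(\epsilon)$. In the same range, (11) gives $\beta U=O(\lambda)$ and $U=O(\epsilon)$. Consequently $b=w+O(\epsilon\lambda)$ and $a+b=1+O(\epsilon\lambda)$. For $0\le s\le U$, Taylor's theorem gives
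$$1-F(1-s)=s\big(1+\lambda_g-\beta s+O(\epsilon\lambda)\big),\qquad F'(1-s)=1+\lambda_g-2\beta s+O(\epsilon\lambda).$$

Let a hat denote multiplication by $\beta/\lambda$ for $u,\zeta,U$, and division by $\lambda$ for exponents. Combining the expansions with (5) yields
$$\hat u^+=\hat u\big(1+\lambda[\hat\lambda_a-\hat u+O(\epsilon)]\big),\tag{13}$$
$$\hat\zeta^+=\hat\zeta\Big(1+\lambda\Big[\hat\lambda_g-2\theta\hat u-\hat\zeta+\theta(1-\theta)\frac{\hat u^2}{\hat\zeta}+O(\epsilon)\Big]\Big).\tag{14}$$
Both brackets are bounded, since $u\le n\zeta$.

Both variables exceed $L^{-K}$ at $t=\lceil1/\lambda\rceil$. Indeed, each earlier block multiplies $u$ by at least $aF'(c)$, which is at least $e^{-K(\lambda+1/(t+1))}$ by (11).

**Convergence.** Consider a bounded positive sequence with $z^+=z(1+\lambda H_t)$ and $|H_t|\le K$, starting above $L^{-K_\delta}$. Suppose that whenever $|z-z_*|\ge K\delta$, the number $H_t$ has the sign of $z_*-z$ and magnitude at least $\delta$. While $|z-z_*|\ge K\delta$, $\log z$ moves in the direction of $z_*$ by at least $\delta\lambda/2$ per step. Each step of $z$ is $O(\lambda)$. Hence $z=z_*+O(\delta)$ at all times after $K_\delta(\log L)/\lambda$ steps.

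Applied to (13), this gives $\hat u=(\hat\lambda_a)_++O(\delta)$. By that time $\hat\zeta$ still exceeds $L^{-K_\delta}$.

Without its error term, the bracket in (14) has slope at most $-1$ in $\hat\zeta$. Its positive zero is
$$\tfrac12\Big(\hat\lambda_g-2\theta\hat u+\sqrt{(\hat\lambda_g-2\theta\hat u)^2+4\theta(1-\theta)\hat u^2}\Big),$$
which is Lipschitz in $\hat u$. So the same observation applies to $\hat\zeta$. At $\hat u=(\hat\lambda_a)_+$, the square root equals $\Delta/\lambda$. Thus, for $t\ge t_*=K_\delta(\log L)/\lambda$,
$$\beta u=(\lambda_a)_++O(\delta\lambda),\qquad2\beta U=\lambda_g+\Delta+O(\delta\lambda).$$

**The products $M$ and $N$.** After $t_*$, each block multiplies $M$ by $1-\Delta+O(\delta\lambda)$ and $N$ by $1-\Delta-w+O(\delta\lambda)$. By (11), the earlier blocks change their logarithms by at most $K_\delta\log L$. Therefore
$$\log M_{2L}=-L\Delta,\qquad\log N_{2L}=-L(\Delta+w),$$
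up to errors $O(\delta L\lambda)+K_\delta\log L$.

**The diagonal $\kappa$.** Let $V=(\dot x,\dot y)$, and give $\mathbb R^2$ the inner product with weights $(1/n,\theta)$. For $t\ge t_*$, equations (3) and (5) give
$$V^+=(I+\mathsf H)V+O(\delta\lambda|V|)+\mathbf s,\qquad\mathsf H=\begin{pmatrix}\lambda_a&0\\0&-|\lambda_a|\end{pmatrix}+w\begin{pmatrix}1/n&\theta\\1/n&\theta\end{pmatrix},$$
where the source $\mathbf s$ is bounded and nonnegative.

The matrix $\mathsf H$ is self-adjoint. Its top eigenvalue $\Gamma'$ is $\lambda_g$ if $\lambda_a\le0$, and is $\Gamma$ otherwise. In both cases $\Gamma=\max(\Gamma',0)$. We obtain
$$|V^+|\le(1+\Gamma'+K\delta\lambda)|V|+K.$$

The top unit eigenvector $\mathbf e$ is proportional to $\big((\Gamma'-\lambda_a)^{-1},(\Gamma'+|\lambda_a|)^{-1}\big)$, so $\mathbf e_1\ge\mathbf e_2>0$. Since $\dot x\ge\dot y\ge0$, we have $\mathbf e\cdot V\ge|V|/K$. It follows that
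$$\mathbf e\cdot V^+\ge(1+\Gamma'-K\delta\lambda)\,\mathbf e\cdot V.$$

Every block satisfies $(1-K\lambda)\dot x\le\dot x^+\le(1+K\lambda)\dot x+K$. Hence $L^{-K_\delta}\le|V_{t_*}|\le L^{K_\delta}$. Since $\kappa=2+\dot x$ at the last layer, $\log\kappa=L\Gamma$ up to the permitted error. Combining this with the estimates for $M$ and $N$ proves the theorem. ∎

## D. The Finite Vocabulary Limit

We prove Thm. 4.4. Constants may now depend on the word vectors and on the sequence of hyperparameters. We keep $\beta\asymp1$ and $\theta$ from App. C.2, and put $\tau=t/L$. By (12),
$$\mu_t=\mu_*+O(e^{-t/B}+w),\qquad b_t=w\big(1+O(e^{-t/B}+w)\big),\qquad w=O\Big(\frac1{L\log L}\Big).$$

Let $E_{ij}=1-C_{ij}$. The kernel $G$ of App. B.2 is positive semidefinite with diagonal $U$. So (11) gives $0\le E_{ij}\le2U\le K/(t+1)$.

Attention sends $E_{ij}$ to $aE_{ij}+b(D-\mathcal A_{ij})$. We have $\mathbb EA_i=\mathbf 1/n$ and $\mathbb E|A_i-\mathbf 1/n|^2=\psi(1)-1/n\le Ku$. Expanding (2) around uniform attention therefore gives
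$$0\le D-\mathcal A_{ij}=\langle E\rangle-\theta u+O\big((t+1)^{-2}\big).\tag{15}$$
The first inequality is Cauchy–Schwarz. Call an entry *matched* if $i=j$ and $\omega_i=\omega_i'$.

**Unmatched entries.** Such an entry $E$ starts bounded away from zero. Attention leaves at least $aE$. The MLP multiplies it by at least $\max(1/K,\,1-K/L-KE)$. Hence $1/E^+\le(1+K/L)/E+K$, and so $E\asymp1/(t+1)$.

Taylor's theorem and (15) now give
$$\frac{E^+}E=1+\lambda_g-\beta E+O\Big(\frac1{L\log L}+\frac1{(t+1)^2}\Big).$$
Inverting and summing,
$$\frac1{E_t}=\beta\sum_{j<t}(1-\lambda_g)^j+O\Big(\frac t{\log L}+\log(t+2)\Big).$$
Thus $\beta LE_t\to s_g'(\tau)/s_g(\tau)$ uniformly on compact subsets of $(0,1]$. For $t\ge1$ we also obtain
$$\beta E_t=\frac1t+O(\epsilon_t),\qquad\epsilon_t=\frac1{t\log L}+\frac{\log(t+2)}{t^2}+\frac1L,\qquad\sum_{t\le L}\epsilon_t=O(1).\tag{16}$$
The same estimates hold for $u$, which is an unmatched entry of the pair $(Z,Z)$.

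**Matched entries.** These start at zero and satisfy $E^+\le(1+K/L)E+Kw/(t+1)$. So $V=\beta LE$ is bounded.

There are $n(n-1)+k$ unmatched entries. By (15) and (16), the source that attention adds to $V$ at block $t\ge1$ is
$$\beta Lb_t(D-\mathcal A_{ii})=wL\Big(\frac k{n^2t}+O(\epsilon_t)\Big).$$
The contribution of block $0$ tends to zero. The sources at $t\le L/\log L$ sum to $\upsilon+o(1)$, where $\upsilon=\nu k/n^2$. The later sources sum to $o(1)$.

The remaining increment of $V$ is $(gV-V^2)/L$, up to errors whose absolute values sum to $o(1)$. By Gronwall's inequality, $V$ converges uniformly on compact subsets of $(0,1]$ to the solution of $V'=gV-V^2$ with $V(0)=\upsilon$. That solution is
$$V(\tau)=\frac{\upsilon s_g'(\tau)}{1+\upsilon s_g(\tau)}.$$
The limit for unmatched entries is the same expression with $\upsilon=\infty$.

**The tangent kernel.** On the orbit $\rho=1$ we have $\dot x^+\le(1+K/L)\dot x+K$. By positive semidefiniteness, $|\dot C_{ij}|\le K(t+1)$ for every pair of inputs. By (2), attention then changes each entry by $O(wL)=o(1)$.

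Fix $\tau_0>0$. For $\tau\ge\tau_0$, equation (3) gives
$$\dot C_{ij}^+=\Big(1+\frac{g-2V(\tau)}L\Big)\dot C_{ij}+\mu_*\gamma(1)+o(1).$$
The value at $\tau_0$ is $O(\tau_0L)$, and it is amplified by a bounded factor because $V\ge0$. Let $L\to\infty$ and then $\tau_0\to0$. At the last layer,
$$\frac{\dot C_{ij}}{L\mu_*\gamma(1)}\to\int_0^1e^{g(1-\tau)-2\int_\tau^1V}\,d\tau=\int_0^1e^{g(1-\tau)}\Big(\frac{1+\upsilon s_g(\tau)}{1+\upsilon s_g(1)}\Big)^2d\tau.$$
The readout adds only $O(1)$ to $\Theta$, and $\kappa$ corresponds to $\upsilon=0$. Taking the ratio gives $\mathcal K_g(\upsilon)$.

The predictions of a fixed run of (1) are polynomials in finitely many entries of $\Theta/\kappa$, so they converge too. There are finitely many possible inputs, and hence the test loss converges. ∎
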